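# One Learned Direction Is Enough: Near-Optimal Subspaces for Low-Rank Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-rank gradient methods move along a few fixed directions. Their accuracy is governed by the *residual*, the expected suboptimality that remains after minimizing along these directions from a random initial point. Jadbabaie, Makur and Reisizadeh left open how to characterize the residuals and how to choose the directions for general functions and distributions. We answer both questions, up to logarithmic factors and a small contraction of the distribution, for all smooth convex functions and all log-concave distributions. The best residual at rank $r$ is equivalent to the value of a convex trust-region problem of radius $\sqrt r$. One direction found by convex optimization, together with $\tilde{\mathcal O}(r/\delta^2)$ random directions, matches the best $r$ directions when the distribution is contracted by a factor $1-\delta$. This rank does not depend on the condition number. It is also essentially optimal: improving it by more than logarithmic factors takes $e^{\Omega(\sqrt d)}$ gradient evaluations in dimension $d$. Without log-concavity, we show that no such guarantee is possible with polynomially many evaluations.**

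## I. Introduction

The gradients of many learning objectives concentrate near a subspace of small dimension [1]. Low-rank gradient descent [2] and its adaptive version AdaLRGD [3] exploit this by computing derivatives only along the leading columns of an orthonormal matrix $\mathbf U$. The analysis in [3] shows that about $\kappa r\ln(r/\epsilon)$ directional derivatives suffice whenever the first $r$ columns leave a residual below $\epsilon/2$. Here $\kappa$ is the condition number.

This guarantee is only as good as $\mathbf U$, and [3] names two challenges: finding a good $\mathbf U$, and characterizing the residuals for general functions and distributions. It computes the residuals of a quadratic under Gaussian initialization. For other objectives it suggests the eigenvectors of the mean gradient outer-product (MeGO) matrix $\mathbb E[\nabla f\nabla f^\top]$ [4]. In this paper, we take up both challenges.

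**Problem setup.** Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer $\theta^*$ and minimum $f^*$. Let $\rho$ be a distribution with mean $\bar\theta$ and covariance $\Sigma$, possibly singular. The residual of a subspace $\mathcal U$ and the best residual at rank $r\ge1$ are

$$\Delta(\mathcal U;\rho):=\mathbb E_{\theta\sim\rho}\inf_{z\in\mathcal U}f(\theta+z)-f^*,\qquad \Delta_r^*(\rho):=\inf_{\dim\mathcal U\le r}\Delta(\mathcal U;\rho).\tag{1}$$

The second problem is nonconvex. Equivalently, it asks for one subspace in which all the shifted objectives $f(\theta+\cdot)$, $\theta\sim\rho$, can be minimized well.

Our positive results assume that $\rho$ is log-concave. This includes Gaussian and Laplace laws and the uniform law on any convex body. For $0<\delta<1$, let $\rho_\delta$ be the law of $\bar\theta+(1-\delta)(\theta-\bar\theta)$. We seek a small subspace with

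$$\Delta(\mathcal U;\rho_\delta)\le\Delta_r^*(\rho)+\epsilon.\tag{2}$$

If $f-f^*$ is homogeneous of degree $p$ about $\bar\theta=\theta^*$, the contraction just multiplies residuals by $(1-\delta)^p$. Thus (2) extends multiplicative approximation to functions of arbitrary growth.

We show that the smallest dimension at which (2) can be met with polynomially many gradient evaluations is $r/\delta^2$, up to logarithmic factors. Neither MeGO eigenvectors nor random directions meet (2) in general, even when $d-2$ of them are compared with $r=1$. Random directions do meet it once a single learned direction is added.

**Related work.** For quadratics, (1) is solved by the Eckart–Young theorem, and $k$ Gaussian directions are within a factor $1+r/(k-r-1)$ of optimal [5], [6]. Random subspaces for nonquadratic objectives have been analyzed through the spectrum of a data matrix [7] and through balls of near-minimizers [8]. These bounds do not compare with the best subspace for the given $f$. Greedy methods do compare with it on a finite sample, but need rank of order $\kappa r\ln(1/\epsilon)$ [9]. Algorithms for entrywise $\ell_p$ low-rank approximation [10], [11] use the special form of the loss.

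In convex geometry, one good section of a symmetric body is known to force random sections to be good [12]–[14]. Related estimates exist for average widths of Gaussian measures [15]. Our setting has no symmetry, homogeneity or Gaussian structure.

Our proofs use Eldan's stochastic localization [16], in the form of [17]. Steering this process so that it respects a few constraints is an idea from [18], [19]. Using it to compare a log-concave law with a Gaussian from below follows Bizeul and Klartag [20]. The rounding step is the convex form [21] of Gordon's inequality [22]. The lower bounds hide long spikes in a ball, as in [23].

## II. SRB Algorithm

Our method is called *Shifted Random Basis* (SRB). Let $g_1,g_2,\dots$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $\mathcal S_k:=\mathrm{span}(g_1,\dots,g_k)$. Define

$$\Phi_k(v):=\mathbb E_{\theta\sim\rho_\delta}\inf_{w\in\mathcal S_k}f(\theta+v+w)-f^*.$$

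This function is convex in the shift $v$, and $\Delta(\mathcal S_k+\mathbb Rv;\rho_\delta)\le\Phi_k(v)$. SRB minimizes an empirical version of $\Phi_k$ for $k=1,2,4,\dots$, and so produces one matrix for all ranks.

**Algorithm 1** Shifted Random Basis (SRB)

```
Require: mean, covariance and samples of ρ; parameters δ, m, T
  Draw θ_1, ..., θ_m from ρ_δ and g_1, g_2, ... from N(0, Σ)
  for k = 1, 2, 4, ..., 2^⌈log₂ d⌉ do
      Run T accelerated gradient steps, starting from zero, on
          J = (1/m) ∑_i f(θ_i + v + w_i),   v ⊥ S_k,  w_1, ..., w_m ∈ S_k
      Append v, and those of g_1, ..., g_k not yet listed, to a list
  end for
  Orthonormalize the list in order and complete it to a basis U
```

### A. Determining the parameters of SRB

*1) Sample size and iterations:* When $f$ is $\mu$-strongly convex, put $\kappa:=L/\mu$ and $\Delta_0:=\mathbb E_\rho f-f^*$. We take

$$m=\lceil4\kappa^2L\,\mathrm{tr}\Sigma/\epsilon\rceil+1,\qquad T=\lceil\sqrt\kappa\ln(2+16\kappa\Delta_0/\epsilon)\rceil.$$

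The gradient steps use the squared norm $\|v\|^2+\frac1m\sum_i\|w_i\|^2$. Strong convexity is used only to bound the running time.

*2) Cost:* SRB evaluates $\mathcal O(mT\ln 2d)$ gradients. This exceeds the cost of minimizing $f$ once, so SRB is a preprocessing step whose output is meant to be reused. Some such cost is unavoidable: when $\rho$ is a point mass, finding one good direction amounts to minimizing $f$. If $f$ and $\rho$ are symmetric about the same point, then $\Phi_k$ is even. In that case $v=0$ is optimal and no evaluations are needed.

## III. Main Results

Throughout, $C$ and $c$ denote positive universal constants, and

$$\ell:=\ln(3d+dL\,\mathrm{tr}\Sigma/\epsilon).$$

Define the *trust-region residual*

$$\Psi(R):=\inf_{v\in\mathbb R^d}\ \mathbb E_{\theta\sim\rho}\min_{\|u\|\le R}f(\theta+v+\Sigma^{1/2}u)-f^*.$$

This is the value of a convex problem that involves no subspace. Our first result shows that it characterizes the best residuals.

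**Theorem 1.** *Let $f$ be convex and $L$-smooth, let $\rho$ be log-concave, and let $\epsilon>0$ and $0<\delta<1$.*

*(a) If $R^2\ge C\ell^2(r+\ell)$, then $\Psi(R)\le\Delta_r^*(\rho)+\epsilon$.*

*(b) If $k\ge C\ell^2(1+R^2)/\delta^2$, then $\Delta_{k+1}^*(\rho_\delta)\le\mathbb E\inf_v\Phi_k(v)\le\Psi(R)+\epsilon$.*

Since $L$ enters only through a logarithm, the theorem also covers nonsmooth Lipschitz convex functions, through their Moreau envelopes. Combining its two parts gives the guarantee for SRB.

**Theorem 2.** *Assume in addition that $f$ is $\mu$-strongly convex. Let $\mathcal U_k$ be the span of the first $k$ columns returned by Algorithm 1. For every $r\ge1$,*

$$\mathbb E\,\Delta(\mathcal U_{k(r)};\rho_\delta)\le\Delta_r^*(\rho)+\epsilon,\qquad k(r):=\min\{d,\lceil C\ell^4(r+\ell)/\delta^2\rceil\}.$$

Suppose that some unknown $r$-dimensional subspace has residual at most $\epsilon$. Then gradient descent along $\mathcal U_{k(r)}$, started from $\rho_\delta$, reaches expected error $3\epsilon$ with $\mathcal O(\kappa k(r)\ln(2+\Delta_0/\epsilon))$ directional derivatives. For fixed $\delta$, this is the complexity that [3] gives for the best possible $\mathbf U$, up to logarithms.

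The contraction can be traded for an approximation factor when $f$ has bounded growth. Suppose that $f(\theta^*+\lambda x)-f^*\le\lambda^p(f(\theta^*+x)-f^*)$ for all $x$ and all $\lambda\ge1$. Dilating about $\theta^*$ shows that replacing $\rho_\delta$ by $\rho$ multiplies $\inf_v\Phi_k(v)$ by at most $(1-\delta)^{-p}$. Hence SRB, run on samples of $\rho$ itself, satisfies

$$\mathbb E\,\Delta(\mathcal U_{k(r)};\rho)\le(1-\delta)^{-p}(\Delta_r^*(\rho)+\epsilon).$$

One might hope to save rank by learning more than one direction, or to remove the assumption on $\rho$. The next theorem rules out both. Let $\mathcal F_d$ be the class of $2d^3$-smooth, $d^{-3}$-strongly convex functions on $\mathbb R^d$ that satisfy $f(\lambda\theta)=\lambda^2f(\theta)$ for all real $\lambda$.

**Theorem 3.** *Let $d$ be even and sufficiently large, and let $r\le k\le d^{1/10}$. Consider any randomized algorithm that knows $\rho$, evaluates $(f,\nabla f)$ at most $e^{\sqrt d/4}$ times, and returns a subspace $\mathcal U$ of dimension at most $k$.*

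*(a) Let $\delta\ge d^{-1/10}$ and $k\le cr/(\delta^2\ln^4d)$. For a distribution $\rho$ that is uniform on a cube in a coordinate subspace, there is $f\in\mathcal F_d$ with*

$$\Delta_r^*(\rho)\le1\quad\text{and}\quad\mathbb E\,\Delta(\mathcal U;\rho_\delta)\ge\Delta_r^*(\rho)+\delta.$$

*(b) For a centered distribution $\rho$ on $d$ points, there is $f\in\mathcal F_d$ with*

$$\Delta_r^*(\rho)\le\frac{6\ln d}{r}\quad\text{and}\quad\mathbb E\,\Delta(\mathcal U;\rho_\delta)\ge\frac{(1-\delta)^2}{10}\quad\text{for all }\delta\in(0,1).$$

On the instances of part (a), SRB with $\epsilon=\delta/2$ uses polynomially many gradients and has $\ell=\mathcal O(\ln d)$. Theorems 2 and 3(a) therefore match up to a power of $\ln d$, which we have not determined. Part (b) shows that no constant contraction suffices for general distributions.

### A. Intuitive example: a narrow cone

Write $\theta=(\theta_1,\theta')$ and let $K_a:=\{\theta:\|\theta'\|\le a\theta_1\}$ for $a>0$. Take the $1$-smooth function $f_a:=\frac12\mathrm{dist}(\cdot,K_a)^2$ and $\rho=\mathcal N(0,\mathbf I)$. Every line parallel to $e_1$ enters $K_a$, so $\Delta_1^*(\rho)=0$.

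As $a\downarrow0$, the functions $f_a$ increase to $\frac12\|\theta'\|^2+\frac12\min(\theta_1,0)^2$. Fix a $k$-dimensional subspace that does not contain $e_1$. For small $a$, the function $f_a$ is coercive along this subspace, so the restricted minima converge. The limiting residual under $\rho_\delta$ is at least $(1-\delta)^2(d-1-k)/2$.

This bound applies almost surely to $k<d$ random directions. It also applies to the leading MeGO eigenvectors, since the MeGO matrix is diagonal and tends to $\mathrm{diag}(\frac12,1,\dots,1)$. MeGO thus ranks the best direction last. In contrast, $\Phi_k(\lambda e_1)\to0$ as $\lambda\to\infty$, so the shift problem finds it. Theorem 1 says that a common shift of this kind is the only thing that random directions miss.

## IV. Proof of Main Results

We use three published facts.

**(F1)** [24] A log-concave law on $\mathbb R^n$, $n\le d$, with covariance $A$ satisfies $\mathrm{Var}\,\varphi\le\psi\|A\|\,\mathbb E\|\nabla\varphi\|^2$, where $\psi:=C\ln(2d)$. Consequently [25], if $A=\mathbf I$ and $\varphi$ is $1$-Lipschitz, then $\mathbb P(\varphi\ge\mathbb E\varphi+s)\le3e^{-cs/\sqrt\psi}$.

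**(F2)** [26] If a probability density is a log-concave function times $e^{-x^\top Bx/2}$ with $B\succ0$, then its covariance is at most $B^{-1}$.

**(F3)** [22] Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, where equality holds if $i=i'$. Then, for all constants $b_i$,

$$\mathbb E\max_i\min_j(b_i+X_{ij})\le\mathbb E\max_i\min_j(b_i+Y_{ij}).$$

### A. Proof of Theorem 1

**Normalization.** Assume that $f^*=0$ and $\Sigma\ne0$, the case $\Sigma=0$ being trivial. Write $\theta=\bar\theta+\mathbf TX$, where $\mathbf T\mathbf T^\top=\Sigma$ and $X\in\mathbb R^n$ is log-concave and isotropic (mean zero, identity covariance).

Smoothness gives $\|\nabla f\|^2\le2Lf$. Hence $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, and so is any infimum of its translates. The square roots of $\Delta_r^*$, $\Psi(R)$ and $\inf_v\Phi_k(v)$ are therefore Lipschitz in the law of $X$ for the $2$-Wasserstein distance, uniformly in $\mathcal S_k$. By conditioning on a large ball and restoring isotropy, we may assume that $X$ is bounded.

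Put $\Gamma:=L\,\mathrm{tr}\Sigma+2\epsilon$ and $\eta:=(c\epsilon/(d\Gamma))^2$, so that $\ln(1/\eta)\le C\ell$. Call a function $\varphi$ *tame* if $0\le\varphi(x)\le\Gamma(1+\|x\|)^2$. If the constant in $\eta$ is small enough, the Cauchy–Schwarz inequality gives

$$\mathbb E[\varphi(Y)1_{\mathcal A}]\le\epsilon/4\quad\text{if }\varphi\text{ is tame},\ \ \mathbb E\|Y\|^4\le Cd^2,\ \ \mathbb P(\mathcal A)\le\eta.\tag{3}$$

The moment condition holds for $Y=X$ by log-concavity.

Given a shift $v$, define the convex functions

$$h(x):=f(\bar\theta+v+\mathbf Tx),\qquad h_R(x):=\min_{\|u\|\le R}h(x+u).$$

Their square roots are $\sqrt\Gamma$-Lipschitz, so each is tame if its value at $0$ is at most $\Gamma$. Note that $\Psi(R)=\inf_v\mathbb Eh_R(X)$. Moving by $\theta^*-\bar\theta$ shows that both $\Psi(R)$ and $\Delta_r^*$ are at most $L\,\mathrm{tr}\Sigma/2$.

The proof rests on two lemmas. Below, $g\in\mathbb R^n$, $g'\in\mathbb R^k$ and $G\in\mathbb R^{n\times k}$ have independent standard Gaussian entries and are independent of $X$.

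**Lemma 1.** *There is $t_0\in[c/\ell^2,1/9]$ with the following properties.*

*(i) Let $Z$ be a bounded function of $X$ with values in a subspace of dimension at most $r$. For every $\zeta>0$, there is a $\sigma$-field $\mathcal G$, on an extended probability space, such that*

$$\mathbb E\|\mathbb E[Z|\mathcal G]-\mathbb EZ\|^2\le\zeta,\qquad\mathbb E\|X-\mathbb E[X|\mathcal G]\|^2\le5r/t_0.$$

*(ii) Every tame convex $\varphi$ satisfies $\mathbb E\varphi(\frac12\sqrt{t_0}\,g)\le\mathbb E\varphi(X)+\epsilon/4$.*

Part (i) says that $X$ can be revealed up to distance $\tilde{\mathcal O}(\sqrt r)$ while the conditional mean of $Z$ barely moves.

**Lemma 2.** *For every convex $h:\mathbb R^n\to[0,\infty)$, every $x$ and every $\alpha>0$,*

$$\mathbb E\min_{\|w\|\le\alpha}h(x+Gw)\le\mathbb E\,h_{\alpha\|g'\|}(x+\alpha g).$$

**Part (a).** Choose a subspace $\mathcal U$ of dimension at most $r$ and a function $Z=Z(X)\in\mathcal U$ with $\mathbb Ef(\theta+Z)\le\Delta_r^*+\epsilon/4$. Since $X$ is bounded, $Z$ can be taken to have finitely many values. Set $v:=\mathbb EZ$. Jensen's inequality gives $h(0)\le\Gamma$, so $h$ is tame.

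Apply Lemma 1(i), and put $M:=\mathbb E[X|\mathcal G]$ and $D:=5r/t_0$. The conditional Jensen inequality gives

$$\mathbb Ef(\bar\theta+\mathbf TM+\mathbb E[Z|\mathcal G])\le\Delta_r^*+\epsilon/4.$$

Since $\sqrt f$ is Lipschitz, a small enough $\zeta$ lets us replace $\mathbb E[Z|\mathcal G]$ by $v$. We obtain

$$\mathbb Eh(M)\le\Delta_r^*+\epsilon/2,\qquad\mathbb E\|X-M\|^2\le D.\tag{4}$$

It remains to turn this mean-square displacement into a bounded one. Let $\pi_\lambda(x)$ minimize $h(x')+\frac\lambda2\|x-x'\|^2$ over $x'$, and let $e(\lambda):=\mathbb E\|X-\pi_\lambda(X)\|^2$. The function $e$ is continuous on $(0,\infty)$ and tends to zero at infinity. Comparing $\pi_\lambda(X)$ with $M$ gives

$$\mathbb Eh(\pi_\lambda(X))\le\mathbb Eh(M)+\tfrac\lambda2(D-e(\lambda)).$$

Take $\lambda=\epsilon/(2D)$ if this value has $e(\lambda)\le D$. Otherwise, take $\lambda$ with $e(\lambda)=D$. In both cases $e(\lambda)\le D$, and (4) gives $\mathbb Eh(\pi_\lambda(X))\le\Delta_r^*+3\epsilon/4$.

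The map $x\mapsto x-\pi_\lambda(x)$ is nonexpansive. By (F1), the event $\mathcal A:=\{\|X-\pi_\lambda(X)\|>R\}$ has probability at most $\eta$ when $R\ge\sqrt D+C\sqrt\psi\ln(3/\eta)$. The hypothesis on $R$ ensures this. By (3),

$$\Psi(R)\le\mathbb Eh_R(X)\le\mathbb Eh(\pi_\lambda(X))+\mathbb E[h(X)1_{\mathcal A}]\le\Delta_r^*+\epsilon.$$

**Part (b).** The first inequality follows from the definition of $\Phi_k$. For the second, choose $v$ with $\mathbb Eh_R(X)\le\Psi(R)+\epsilon/4$. Then $h_R(0)\le\Gamma$, so $h_R$ is tame and $h(x)\le\Gamma(1+R+\|x\|)^2$.

Let $\alpha:=\delta\sqrt{t_0}/2$ and $Y:=(1-\delta)X+\alpha g$. Convexity and Lemma 1(ii) give

$$\mathbb Eh_R(Y)\le(1-\delta)\mathbb Eh_R(X)+\delta\,\mathbb Eh_R(\tfrac12\sqrt{t_0}\,g)\le\Psi(R)+\epsilon/2.$$

The hypothesis on $k$ ensures that $\alpha\sqrt k/2\ge R$. Also, $\mathbb P(\|g'\|^2<k/4)\le e^{-k/4}$. The subspace $\mathcal S_k$ is distributed as the range of $\mathbf TG$, so Lemma 2 at $x=(1-\delta)X$ yields

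$$\mathbb E\Phi_k(v)\le\mathbb Eh_{\alpha\|g'\|}(Y)\le\mathbb Eh_R(Y)+e^{-k/4}\,\mathbb Eh(Y).$$

The last term is at most $Ce^{-k/4}\Gamma(d+R^2)\le\epsilon/2$. ∎

### B. Proof of Lemma 1

**The process.** Let $p$ be the density of $X$. Consider the tilted densities

$$p_t(x)\propto p(x)\exp\left(\langle b_t,x\rangle-\tfrac12x^\top B_tx\right).$$

Write $\mathbb E_t$ for expectation under $p_t$, and set

$$a_t:=\mathbb E_tX,\quad A_t:=\mathrm{Cov}_t(X),\quad z_t:=\mathbb E_tZ,\quad J_t:=\mathbb E_t[(X-a_t)Z^\top].$$

For a parameter $\Lambda\ge0$ and a Brownian motion $W$ in $\mathbb R^n$, let $b_0=0$, $B_0=0$ and

$$Q_t:=(\mathbf I+\Lambda J_tJ_t^\top)^{-1/2},\qquad db_t=Q_t\,dW_t+Q_t^2a_t\,dt,\qquad dB_t=Q_t^2\,dt.$$

Since $X$ and $Z$ are bounded, the coefficients are bounded smooth functions of $(b,B)$. A solution therefore exists for all time.

Itô's formula gives $dp_t(x)=p_t(x)\langle x-a_t,Q_t\,dW_t\rangle$. Hence $p_t$ is a martingale, and

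$$da_t=A_tQ_t\,dW_t,\qquad dz_t=J_t^\top Q_t\,dW_t,\qquad dA_t=\sum_jK_{j,t}\,dW_t^j-A_tQ_t^2A_t\,dt.\tag{5}$$

Here $K_{j,t}:=\mathbb E_t[\langle Y,Q_te_j\rangle YY^\top]$ with $Y:=X-a_t$. In particular, $A_t$ is a supermartingale in the positive semidefinite order. Because $J_t$ has rank at most $r$,

$$0\prec Q_t\preceq\mathbf I,\qquad\mathrm{tr}(\mathbf I-Q_t^2)\le r,\qquad\Lambda\|J_t^\top Q_t\|_F^2\le r.\tag{6}$$

**The covariance for short times.** Let $\tau:=\inf\{t:\|A_t-\mathbf I\|\ge1/2\}$. For $t\le\tau$ and a unit vector $u$, put $H:=\mathbb E_t[\langle Y,u\rangle YY^\top]$. By (F1) and $\|A_t\|\le2$,

$$\|H\|_F^2=\mathrm{Cov}_t(\langle Y,u\rangle,Y^\top HY)\le\sqrt2\,\big(2\psi\,\mathbb E_t\|2HY\|^2\big)^{1/2}\le\sqrt{32\psi}\,\|H\|_F.$$

Since $K_{j,t}u=HQ_te_j$, it follows that $\sum_jK_{j,t}^2\preceq32\psi\,\mathbf I$.

Let $N_t$ be the martingale part of $A_{t\wedge\tau}-\mathbf I$. For real $s$, the second derivative of $N\mapsto\mathrm{tr}\,e^{sN}$ in a symmetric direction $K$ is at most $s^2\,\mathrm{tr}(K^2e^{sN})$. Itô's formula then gives $\mathbb E\,\mathrm{tr}\,e^{sN_t}\le ne^{16\psi s^2t}$.

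Before time $\tau$, the drift of $A_t$ has norm at most $9/4$. So if $\tau\le t\le1/9$, then $\|N_t\|\ge1/4$. Taking $s=\pm1/(128\psi t)$ gives $\mathbb P(\tau\le t)\le2de^{-1/(1024\psi t)}$. For every $\Lambda$, we conclude that

$$\mathbb P(\tau\le t_0)\le\eta,\qquad t_0:=\min\Big\{\frac19,\ \frac1{1024\psi\ln(2d/\eta)}\Big\}\ge\frac c{\ell^2}.\tag{7}$$

**(i)** Let $t_1:=2d$, and let $\mathcal G$ be generated by $W$ up to time $t_1$. Given $\mathcal G$, draw $X$ from $p_{t_1}$. Its unconditional density is $p$. By (5) and (6), $\mathbb E\|z_{t_1}-z_0\|^2\le rt_1/\Lambda$, which is at most $\zeta$ for large $\Lambda$.

It remains to bound $\mathbb E\|X-a_{t_1}\|^2=\mathbb E\,\mathrm{tr}A_{t_1}$. Let $E_t$ be spanned by the eigenvectors of $B_t$ with eigenvalue below $t/2$. By (6), $t\mathbf I-B_t$ is positive semidefinite with trace at most $rt$. Hence $\dim E_t\le2r$. Moreover, (F2) gives $A_{t_1}\preceq B_{t_1}^{-1}\preceq B_{t_0}^{-1}$. We split the trace over three orthogonal subspaces.

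- On $(E_{t_0}+E_{t_1})^\perp$, every direction has variance at most $2/t_1$. The contribution is at most $1$.
- The orthogonal complement of $E_{t_0}$ within $E_{t_0}+E_{t_1}$ has dimension at most $2r$, and its variances are at most $2/t_0$. The contribution is at most $4r/t_0$.
- The projector $\Pi$ onto $E_{t_0}$ is determined at time $t_0$. By the supermartingale property, optional stopping and (7),

$$\mathbb E\,\mathrm{tr}(\Pi A_{t_1})\le\mathbb E\,\mathrm{tr}(\Pi A_{t_0})\le3r+\mathbb E[\mathrm{tr}A_\tau\,1_{\tau\le t_0}]\le3r+\tfrac32d\eta\le3r+1.$$

The total is at most $4r/t_0+5r\le5r/t_0$.

**(ii)** Take $\Lambda=0$, so that $Q_t=\mathbf I$. Let $V_t:=\int_0^tA_{s\wedge\tau}\,dW_s$. The function $u(t,x):=\mathbb E\varphi(x+\frac12\sqrt{t_0-t}\,g)$ is convex in $x$. The drift of $u(t,V_t)$ is

$$\tfrac12\mathrm{tr}\big((A_{t\wedge\tau}^2-\tfrac14\mathbf I)\nabla^2u\big)\ge0.$$

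Hence $\mathbb E\varphi(\frac12\sqrt{t_0}\,g)\le\mathbb E\varphi(V_{t_0})$.

On $\{\tau>t_0\}$ we have $V_{t_0}=a_{t_0}$. Also $\mathbb E\|V_{t_0}\|^4\le Cd^2$, since the integrand has norm at most $3/2$. By (3), (7) and Jensen's inequality,

$$\mathbb E\varphi(V_{t_0})\le\mathbb E\varphi(a_{t_0})+\epsilon/4\le\mathbb E\varphi(X)+\epsilon/4.\qquad∎$$

### C. Proof of Lemma 2

Let $b_y:=\langle y,x\rangle-h^*(y)$, where $h^*$ is the convex conjugate of $h$. By the minimax theorem,

$$\min_{\|w\|\le\alpha}h(x+Gw)=\sup_y\min_{\|w\|=\alpha}\big(b_y+\langle y,Gw\rangle\big).\tag{8}$$

Let $\gamma$ be a further independent standard Gaussian. For $\|w\|=\alpha$, set

$$X_{yw}:=\langle y,Gw\rangle+\alpha\|y\|\gamma,\qquad Y_{yw}:=\alpha\langle y,g\rangle+\|y\|\langle g',w\rangle.$$

Their covariances differ by

$$\mathbb EX_{yw}X_{y'w'}-\mathbb EY_{yw}Y_{y'w'}=(\|y\|\|y'\|-\langle y,y'\rangle)(\alpha^2-\langle w,w'\rangle).$$

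This is nonnegative and vanishes when $y=y'$, so (F3) applies to finite index sets. It extends to all $w$ by compactness, and then to all $y$ by monotone convergence.

The term $\alpha\|y\|\gamma$ is centered and does not depend on $w$. By Jensen's inequality, inserting it into (8) can only increase the expectation. Finally, the minimax theorem gives

$$\sup_y\min_{\|w\|=\alpha}(b_y+Y_{yw})=\sup_y\big(\langle y,x+\alpha g\rangle-h^*(y)-\alpha\|g'\|\|y\|\big)=h_{\alpha\|g'\|}(x+\alpha g).\qquad∎$$

### D. Proof of Theorem 2

The claim is trivial if $k(r)=d$. Otherwise, Theorem 1 with accuracy $\epsilon/4$ provides a power of two $k\le k(r)/2$ such that

$$\mathbb E\inf_v\Phi_k(v)\le\Delta_r^*(\rho)+\epsilon/2.$$

After the stage with this $k$, the list holds $k+\log_2k+1\le2k$ vectors. So $\mathcal U_{k(r)}$ contains $\mathcal S_k$ and the shift $v$ computed in that stage. It suffices to show that $v$ minimizes $\Phi_k$ up to $\epsilon/2$ in expectation.

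Fix $\mathcal S_k$. The function $\theta\mapsto\min_{w\in\mathcal S_k}f(\theta+w)$ is $L$-smooth, and it is $\mu$-strongly convex along $\mathcal S_k^\perp$. Let $v^*$ and $\hat v$ minimize $\Phi_k$ and its empirical version $\hat\Phi_k$ over $\mathcal S_k^\perp$. The vector $\nabla\hat\Phi_k(v^*)$ is an average of $m$ independent centered vectors, each of variance at most $L^2\mathrm{tr}\Sigma$. Therefore

$$\mathbb E\|\hat v-v^*\|^2\le\mu^{-2}\,\mathbb E\|\nabla\hat\Phi_k(v^*)\|^2\le\kappa^2\mathrm{tr}\Sigma/m\le\epsilon/(4L).$$

In the norm of Section II-A, the objective $J$ of Algorithm 1 is $L$-smooth and $\mu$-strongly convex. Its expected initial gap is at most $\Delta_0$. The standard rate for the accelerated method [27] gives

$$\mathbb E\|v-\hat v\|^2\le4\mu^{-1}e^{-T/\sqrt\kappa}\Delta_0\le\epsilon/(4L).$$

The claim follows from $\Phi_k(v)-\Phi_k(v^*)\le L\|v-\hat v\|^2+L\|\hat v-v^*\|^2$. ∎

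### E. Proof of Theorem 3

**Hidden spikes.** Write $\theta=(x,y)$, where $y$ consists of at most $r$ blocks $y_b\in\mathbb R^n$. Let $\xi_1,\dots,\xi_r$ be independent and uniform in $\{\pm1\}^n$. Let $\omega:=d^{1/4}$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. Denote by $\|\cdot\|_P$ the norm with unit ball

$$P:=\mathrm{conv}(\omega\mathbb B\cup\{\pm\xi_1,\dots,\pm\xi_r\}).$$

In each part, we build a norm $N_\xi$ with $\|\theta\|/d\le N_\xi(\theta)\le d\|\theta\|$. It depends on $\xi$ only through

$$M_p(x,y):=\max\{\|x\|_p,\ \max_b\|y_b\|_P\},$$

with $p=\infty$ in part (a) and $p=2$ in part (b). The objective is

$$f_\xi(\theta):=\min_{\theta'}\Big\{\tfrac12N_\xi(\theta')^2+\tfrac{d^3}2\|\theta-\theta'\|^2\Big\}+\tfrac1{2d^3}\|\theta\|^2.\tag{9}$$

It belongs to $\mathcal F_d$ and is within a factor $1\pm1/d$ of $\frac12N_\xi^2$. Define $N_0$ and $f_0$ in the same way, with $\omega\mathbb B$ in place of $P$.

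**Lemma 3.** *Fix the random seed of the algorithm, and let $\mathcal E$ be its output on $f_0$. With probability at least $1-\frac32d^{-1/5}$ over $\xi$, its output on $f_\xi$ is also $\mathcal E$, and every $(u,y)\in\mathcal E$ satisfies $\|y_b\|\le\omega\|y_b\|_P$ for all $b$.*

**Part (a): the instance.** Put

$$q:=\lceil16\ln d\rceil,\qquad n:=\Big\lfloor\frac d{r(q+1)}\Big\rfloor,\qquad D:=d-rn,\qquad\beta:=200q\delta.$$

Then $rnq\le D\le2rnq$ and $\omega\le\beta\sqrt n$. For small $c$, the hypothesis on $k$ gives $\beta\le1/4$ and $9\beta^2\sqrt{k/r}\le\delta$.

Let $x\in\mathbb R^D$, and let $y$ have $r$ blocks. Let $\rho$ be the law of $(X,0)$, with $X$ uniform on $[-1,1]^D$. Let $A:\mathbb R^D\to\mathbb R^{rn}$ compute the averages of $rn$ disjoint groups of $q$ coordinates, so that $\|A\|^2=1/q$. Define

$$F(x,y):=\frac1r\sum_{b=1}^r\|(Ax)_b+y_b\|_\infty,\qquad N_\xi:=M_\infty+\beta F,\qquad\bar F:=\mathbb EF(X,0)\le1.$$

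**The hidden subspace is good.** Let $H(s)$ be the probability that a given coordinate of $AX$ exceeds $s$ in absolute value. By the Brunn–Minkowski inequality, $H^{1/q}$ is concave on $[0,1]$. Hence, for $0\le s\le1/2$,

$$H\big(s+\tfrac1{2q}\big)\ge(1-1/q)^qH(s)\ge H(s)/4.$$

By Hoeffding's inequality, all coordinates in a block are at most $1/2$ in absolute value with probability at least $1-2ne^{-q/8}\ge4/5$. Now condition on the second largest absolute value in the block. The two bounds show that the largest exceeds it by $1/(2q)$ or more with probability at least $1/5$.

When this happens, one of the choices $y_b=\pm\xi_1/(4q)$ lowers the maximum in the block by $1/(4q)$. In the other blocks, take $y_b=0$. These moves lie in an $r$-dimensional subspace and keep $M_\infty\le1$. They lower $F$ by at least $1/(20q)$ on average. For every $\xi$, the best rank-$r$ residual of $\frac12N_\xi^2$ is therefore at most

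$$\bar\Delta:=\tfrac12+\beta\bar F-10\delta+\beta^2/2\le0.8.\tag{10}$$

**The returned subspace is not.** Let $(u,y)\in\mathcal E$ minimize $N_\xi(X+u,y)$. Comparison with the zero move gives $M_\infty(X+u,y)\le1+\beta$. In particular, $\|u\|_\infty\le3$ and $\|y_b\|_P\le2$.

For a fixed threshold $a\ge0$, consider the pattern of indicators $(1_{u_i>a},1_{u_i<-a})_{i\le D}$. As $u$ ranges over a $k$-dimensional space, Sauer's lemma allows at most $(2D+1)^k$ patterns. We apply a union bound over patterns twice.

- Take $a=3\beta$. If $|u_i|>3\beta$, then $\mathrm{sign}(u_i)X_i\le1-2\beta$. For a fixed sign, this has probability $1-\beta$. So at most $\beta^2D$ coordinates are this large, except with probability $(2D+1)^ke^{-\beta^3D}$. Outside that event, $\|u\|^2\le18\beta^2D$.
- Take $a=0$. If $\|X+u\|_\infty<1-2\delta^2$, then each $X_i$ avoids an interval of length $2\delta^2$ at the end of $[-1,1]$ selected by the pattern. This has probability at most $(2D+1)^ke^{-\delta^2D}$.

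Together with the exceptional event of Lemma 3, these events have probability at most $2d^{-1/5}\le2\delta^2$. Outside them, $w:=Au+y$ satisfies

$$\|w\|\le6\beta\sqrt{rn}+2\omega\sqrt r\le8\beta\sqrt{rn}.$$

The vector $w$ lies in a subspace of dimension at most $k$ that depends only on $\mathcal E$. Let $\Pi$ be the projector onto it.

Let $\phi\in\mathbb R^{rn}$ have one nonzero entry per block. This entry sits at the coordinate of $AX$ of largest absolute value, and equals $1/r$ times the sign of that coordinate. The positions and signs are independent and uniform, so $\mathbb E\phi\phi^\top=\mathbf I/(r^2n)$. Thus $\mathbb E\|\Pi\phi\|\le\sqrt{k/(r^2n)}$.

We have $F(X+u,y)\ge F(X,0)+\langle\phi,w\rangle$. Outside the exceptional events, it follows that

$$N_\xi(X+u,y)\ge1-2\delta^2+\beta F(X,0)-8\beta^2\sqrt{rn}\,\|\Pi\phi\|.$$

The right side never exceeds $2$, so the exceptional events cost at most $4\delta^2$ in expectation. Use $\frac12N^2\ge N-\frac12$ and average over $X$, $\xi$ and the seed. For the objective $\frac12N_\xi^2$, the returned subspace then has expected residual at least

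$$\tfrac12+\beta\bar F-8\beta^2\sqrt{k/r}-6\delta^2\ge\bar\Delta+9\delta.$$

Fix a $\xi$ that attains this average. By (10), the objective $f_\xi$ has $\Delta_r^*(\rho)\le(1+1/d)\bar\Delta\le1$. By homogeneity,

$$\mathbb E\,\Delta(\mathcal U;\rho_\delta)\ge(1-\delta)^2(1-1/d)(\bar\Delta+9\delta)\ge\Delta_r^*(\rho)+\delta.$$

**Part (b).** Let $n:=d/2$ and $x,y\in\mathbb R^n$, and let $\rho$ be uniform on the points $(\pm e_i,0)$. Put $\gamma:=\sqrt{6\ln d/r}$ and

$$N_\xi(x,y):=\max\{\gamma M_2(x,y),\ \|x+y\|_\infty\}.$$

Let $\Xi:=[\xi_1\cdots\xi_r]$. The matrix $\Xi\Xi^\top/r$ has unit diagonal. By Hoeffding's inequality, all its other entries are at most $\gamma$ in absolute value, with probability at least $1-1/d$.

On that event, the move $y=-\Xi\Xi^\top e_i/r$ lies in $P$ and gives $N_\xi(e_i,y)\le\gamma$. The case $-e_i$ is symmetric. All these moves lie in the range of $\Xi$, so $\Delta_r^*(\rho)\le\gamma^2$.

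Assume also the event of Lemma 3, and suppose that $(u,y)\in\mathcal E$ has $N_\xi(e_i+u,y)\le1/2$. Then $w:=u+y$ satisfies

$$|w_i|\ge\tfrac12,\qquad\|w\|\le1+\frac{1+\omega}{2\gamma}\le d^{3/10}.$$

Again $w$ lies in a fixed subspace of dimension at most $k$. Its projector $\Pi$ must therefore have $\|\Pi e_i\|^2\ge d^{-3/5}/4$. Since $\mathrm{tr}\,\Pi\le k$, this is possible for at most $4d^{7/10}$ of the $n$ indices.

Thus $\Delta(\mathcal E;\rho)\ge1/8-o(1)$ on these two events, which hold together with probability $1-o(1)$. Averaging gives a $\xi$ with $\Delta_r^*(\rho)\le\gamma^2$ and $\mathbb E\,\Delta(\mathcal U;\rho)\ge1/10$. Homogeneity gives the claim for $\rho_\delta$. ∎

### F. Proof of Lemma 3

If $\max_j|\langle\xi_j,y_b\rangle|<\omega\|y_b\|$, then the support function of $P$ at $y_b/\|y_b\|$ equals $\omega$. Hence $\|y_b\|_P=\|y_b\|/\omega$. The condition is open, so this identity holds on a neighborhood of $y_b$. For a fixed $y_b\ne0$, Hoeffding's inequality shows that the condition fails with probability at most $2re^{-\omega^2/2}$.

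The queries made on $f_0$ do not depend on $\xi$. At the origin, both objectives have zero value and zero gradient. For any other query, let $\theta'\ne0$ be the minimizer in (9) for $N_0$.

Suppose that the condition holds in every nonzero block of $\theta'$. The zero blocks do not attain the maximum in $M_p$ near $\theta'$, so $N_\xi=N_0$ near $\theta'$. By convexity, $\theta'$ is also the minimizer in (9) for $N_\xi$. The two oracles then return the same value and gradient. By a union bound, the two runs coincide except with probability

$$2r^2e^{\sqrt d/4}e^{-\sqrt d/2}\le\tfrac12d^{-1/5}.$$

Finally, let $\Pi_b$ be the projector onto $\{y_b:(u,y)\in\mathcal E\}$. Then $\mathbb E\|\Pi_b\xi_j\|^2\le k$. By Markov's inequality, $\|\Pi_b\xi_j\|\le\omega$ for all $b$ and $j$, except with probability $r^2k/\omega^2\le d^{-1/5}$. Outside that event, $\Pi_bP\subseteq\omega\mathbb B$. Therefore $\|y_b\|=\|\Pi_by_b\|\le\omega\|y_b\|_P$ on $\mathcal E$. ∎
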